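# The Regret of Regularized Maximum Likelihood for Portfolios and Quantum States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Follow-The-Regularized-Leader (FTRL) with the log loss predicts with a penalized maximum-likelihood estimate. Zimmert, Agarwal and Kale showed that its log-barrier version is not optimal for online portfolio selection. They left open how large its regret can be, and whether another regularizer would do better. We answer both questions up to factors $T^{o(1)}$, where $T$ is the horizon, when the number of assets $d$ grows faster than $\log T$. The log-barrier algorithm then has almost linear regret $T^{1-o(1)}$, and this threshold on $d$ is sharp. The best fixed convex regularizer, randomized or not, has regret $\sqrt{dT}$, which linear-time algorithms already attain. For quantum states, polynomial regret occurs with a single qubit, and we find the exact exponents: $1/2$ for the log-determinant algorithm and $1/3$ for the best regularizer.

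**Keywords:** Portfolio Selection, Maximum Likelihood, Quantum State Estimation, Regret Lower Bounds

## 1 Introduction

In online portfolio selection (Cover, 1991), a learner repeatedly divides its wealth among $d$ assets and is compared, on a logarithmic scale, with the best fixed division. In the quantum version, it predicts measurement outcomes with a $d\times d$ density matrix and pays the log loss. Bayesian averaging has regret $O(d\log T)$ in the first problem and $O(d^2\log T)$ in the second, but it requires integration.

The obvious substitute is to maximize the likelihood, with a penalty that keeps the estimate away from the boundary. Van Erven et al. (2020) conjectured that the log-barrier penalty gives optimal regret. Zimmert, Agarwal and Kale (2022) refuted this with a lower bound of order $2^d\log T\log\log T$ for long horizons. Their chart of the efficiency-regret frontier places the algorithm between $T^\gamma$, for some $\gamma<1/2$, and a bound that depends on the gradients. It thus remained possible that penalized likelihood beats the $\sqrt T$ rate of first-order methods, or that a better penalty gives regret polynomial in $d$ and $\log T$.

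Our first contribution rules out both possibilities. For every $\varepsilon>0$ we construct an explicit market with $O(\log T)$ assets on which the log-barrier algorithm has regret $\Omega(T^{1-\varepsilon})$. The same construction gives a nearly tight lower bound for every convex regularizer. This includes random regularizers, such as linear perturbations and artificial samples.

Our second contribution determines both rates for a qubit. With a fixed number of assets, the log-barrier algorithm has polylogarithmic regret. With one qubit, no regularizer achieves this. Table 1 summarizes the results.

| Setting | Log-barrier, unit weight | Best regularizer |
|---|---|---|
| Portfolios, $d=o(\log T)$ | $T^{o(1)}$ | $T^{o(1)}$ |
| One qubit | $T^{1/2}$ | $T^{1/3}$ |
| Portfolios or quantum states, $\omega(\log T)\le d\le T$ | $T$ | $\sqrt{dT}$ |

*Table 1: Worst-case regret of FTRL. The last two rows are matching upper and lower bounds, up to factors $T^{o(1)}$.*

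**Related work.** Log-barrier FTRL goes back to Agarwal and Hazan (2005). The known upper bound, recorded by Zimmert et al. (2022), is $O(\min\{G^2d\log T,\ d\log^dT\})$, where $G$ bounds the gradients. Its quantum counterpart is the hedged maximum-likelihood estimator of Blume-Kohout (2010).

First-order methods have regret $\tilde O(\sqrt{dT})$ in both problems (Orseau et al., 2017; Tsai et al., 2023). Polylogarithmic regret is attained efficiently by BISONS (Zimmert et al., 2022), by VB-FTRL (Jézéquel et al., 2022; Tseng et al., 2023), and by the algorithm of Jouanne et al. (2026). Each of these modifies the likelihood in a way that depends on the data. Jézéquel et al. read the $2^d$ lower bound as evidence that such a modification is needed. Our results show that without it the regret is polynomial in $T$.

The closest earlier work is the lower bound of Zimmert et al. We take two ideas from it: bounding regret below by stability (see also Gofer and Mansour, 2016), and steering the iterate with auxiliary rounds.

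**Notation.** We write $\langle X,Y\rangle=\operatorname{Tr}(XY)$ and $\psi(w)=w-1-\log w$. The positive constants $c,C$ may change between occurrences.

## 2 Problem setting

**Portfolios.** The action set $\mathcal A$ is the simplex in $\mathbb R^d$. In round $t$ the learner plays $x_t\in\mathcal A$, sees a nonzero $r_t\in\mathbb R^d_+$, and loses $-\log\langle r_t,x_t\rangle$.

**Quantum states.** Here $\mathcal A$ consists of the positive semidefinite Hermitian $d\times d$ matrices of trace one. The learner plays $X_t$, sees a nonzero $R_t\succeq0$, and loses $-\log\langle R_t,X_t\rangle$.

We treat portfolios as the diagonal case, and call $\langle R,X\rangle$ the *return* of $X$ on $R$. The log-likelihood and the regret are
$$\Phi_t(X)=\sum_{i\le t}\log\langle R_i,X\rangle,\qquad \operatorname{Reg}=\max_{\mathcal A}\Phi_T-\sum_{t\le T}\log\langle R_t,X_t\rangle .$$
Rounds with $R_t=I$ change nothing, so a shorter sequence can always be padded to length $T$.

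## 3 Algorithms and regret bounds

A *regularizer* is a lower semicontinuous convex function $\mathcal R:\mathcal A\to[0,\infty]$ with minimum zero. It may depend on $d$ and $T$ and may be random, but it is independent of the data. FTRL plays
$$X_{t+1}\in\arg\max_{\mathcal A}\Psi_t,\qquad \Psi_t=\Phi_t-\mathcal R .$$
Let $\operatorname{Reg}(\mathcal R)$ be the supremum of its expected regret over sequences fixed in advance. The log-barrier with weight $\lambda$ is $\mathcal R_\lambda(X)=-\lambda\log\det(dX)$.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are $c,C>0$ such that the following hold in both settings, whenever $T\ge C$ and $C\log T\le d\le T$.*

*(a) Every regularizer satisfies $\operatorname{Reg}(\mathcal R)\ge cT^{-\varepsilon}\sqrt{dT}$.*

*(b) For $1\le\lambda\le T/d$,*
$$cT^{-\varepsilon}\left(\lambda d+T/\lambda\right)\le\operatorname{Reg}(\mathcal R_\lambda)\le\lambda d\log(e(1+T))+T/\lambda .$$

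The weight $\lambda=\sqrt{T/d}$ shows that (a) is nearly tight. The proof is in Section 5. The next bound, proved in Appendix A, shows that the assumption on the dimension cannot be weakened.

**Proposition 2.** *For portfolios and $\lambda\ge1$,*
$$\operatorname{Reg}(\mathcal R_\lambda)\le\lambda d\log(e(1+T))+12\,d\,e^{2d}\Big(1+\frac{\log(1+T)}d\Big)^d\log(1+T).$$

**Corollary 3.** *For portfolios with $d\le T$, the regret $\operatorname{Reg}(\mathcal R_1)$ is at most $T^{o(1)}$ if $d/\log T\to0$, and at least $T^{1-o(1)}$ if $d/\log T\to\infty$.*

### 3.1 Quantum learning with one qubit

Proposition 2 has no quantum analogue.

**Theorem 4.** *Consider quantum states with $d=2$ and sufficiently large $T$.*

*(a) Every regularizer satisfies $\operatorname{Reg}(\mathcal R)\ge cT^{1/3}$.*

*(b) Uniformly over $1\le\lambda\le T$,*
$$c\Big(\lambda+\sqrt{\tfrac{T}{\lambda\log T}}\Big)\le\operatorname{Reg}(\mathcal R_\lambda)\le C\lambda\log T+T^{o(1)}\sqrt{T/\lambda}.$$

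The weight $\lambda=T^{1/3}$ matches (a). The lower bounds are proved in Appendix B and hold for every fixed $d\ge2$. The upper bound is proved in Appendix C.

## 4 Overview of the analysis

**Bias and stability.** In lower bounds we may assume that the regret is finite. Define
$$\operatorname{bias}_t=\max\Phi_t-\max\Psi_t,\qquad \operatorname{stab}_t=\Psi_t(X_{t+1})-\Psi_t(X_t).$$
The three lemmas of this section are proved in Appendix A.

**Lemma 5.** *We have $\operatorname{Reg}=\operatorname{bias}_T+\sum_{t\le T}\operatorname{stab}_t$. If $Z$ maximizes $\Phi_t$ on $\mathcal A$, then*
$$\operatorname{bias}_t\ge\sum_{i\le t}\psi\Big(\frac{\langle R_i,X_{t+1}\rangle}{\langle R_i,Z\rangle}\Big),\qquad \operatorname{stab}_t\ge\sum_{i\le t}\psi\Big(\frac{\langle R_i,X_t\rangle}{\langle R_i,X_{t+1}\rangle}\Big).$$

Let $B(\mathcal R)$ be the supremum of the expected bias over sequences of length at most $T$. By Lemma 5, $B(\mathcal R)\le\operatorname{Reg}(\mathcal R)$.

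**Lemma 6.** *For $\mathcal R_\lambda$ with $\lambda\ge1$ and $d\ge2$, we have $\operatorname{stab}_t\le1/\lambda$ and*
$$\min\{T,\lambda d\}/11\le B(\mathcal R_\lambda)\le\lambda d\log(e(1+T)).$$

**Removing the regularizer.** A *leader* $Q_t$ is a maximizer of $\Phi_t(Q)-\operatorname{Tr}Q$ over $Q\succeq0$. Equivalently, $Q_t/t$ maximizes $\Phi_t$ on $\mathcal A$. Its returns on past rounds are unique, by strict concavity of the logarithm. The optimality conditions are
$$\Lambda_t:=\sum_{i\le t}\frac{R_i}{\langle R_i,Q_t\rangle}\preceq I,\qquad\langle I-\Lambda_t,Q_t\rangle=0.\tag{1}$$
As in proportionally fair rate control (Kelly et al., 1998), we call $\Lambda_t$ the *load*. For portfolios, (1) says that every asset has load at most one, and that the leader holds only assets with load exactly one.

Call a round $i\ge8$ a *surprise* if
$$R_{i+1}=R_i\qquad\text{and}\qquad\langle R_i,Q_{i+1}\rangle\ge\tfrac32\langle R_i,Q_i\rangle .$$
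If every round is repeated often enough, an algorithm with small bias must follow the leader through the surprises. It pays a constant in stability for each.

**Lemma 7.** *Suppose that a sequence of length $n$ in dimension $d_0$ has $N$ surprises. Let $m,\nu$ be positive integers with $md_0\le d$, $m\nu n\le T$ and $m\nu\ge10^5B(\mathcal R)$. Then $\operatorname{Reg}(\mathcal R)\ge mN/300$.*

**Reusing one asset.** An asset with small load produces a surprise when it alone pays twice. Afterwards its load is one, and the load must be cleared before the asset can be used again.

We clear it with a *fund*, an extra asset that pays half the return of a fixed portfolio during one batch of rounds. The leader ignores the fund during that batch. Afterwards, rounds in which only the fund pays force the leader to buy it. The fund then accounts for the returns of the whole batch, and the batch's load on the original assets becomes small.

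A binary tree of funds lets us repeat an entire market $b$ times, using $2b-1$ new assets and only $O(\log^2b)$ extra rounds per repeated round. Applying this recursively gives almost linearly many surprises.

**The qubit.** Steering the leader along a circle of pure states gives order $\sqrt T$ surprises. For the upper bound, we show that the iterates can travel far only if the returns on many earlier rounds grow by a constant factor. The qubit state space is a ball, and this limits how much of that growth can be present at different time scales simultaneously.

## 5 Lower bound for FTRL

Fix $H\ge1$, and let $b=2^H$ and $A=32H$. Take a complete binary tree with $b$ leaves. Write $|v|$ for the number of leaves below node $v$, so that $\sum_v|v|=b(H+1)$. The tree plays the same role as in the logarithmic method of Bentley and Saxe (1980).

We define markets $\mathcal M_k$ of length $n_k$, together with portfolios $u_k$. The market $\mathcal M_0$ has one asset, of *level* $0$, and two rounds in which it pays $1$. Put $u_0=(1)$.

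The market $\mathcal M_k$ has the assets of $\mathcal M_{k-1}$ and one fund of level $k$ for each node. Its rounds come from a left-to-right depth-first traversal of the tree.

1. At each leaf, play a copy of $\mathcal M_{k-1}$. In a copied round with return vector $r$, the funds of that leaf and its ancestors pay $\frac12\langle r,u_{k-1}\rangle$. The other level-$k$ funds pay zero.
2. On finishing any node $v$, including a leaf, play $A|v|n_{k-1}$ *closing rounds*. In these, fund $v$ pays $1$ and all other assets pay zero.

Let $u_k$ put weight $|v|/(b(H+1))$ on each level-$k$ fund $v$, and zero elsewhere. Then
$$n_k=b\,(1+A(H+1))\,n_{k-1}.$$

**Lemma 8.** *Let $g_k=n_k^{-1}\sum_{r\in\mathcal M_k}r/\langle r,u_k\rangle$. An asset $a$ of level $j\le k$ has $g_k(a)\le2\cdot2^{j-k}$.*

*Proof.* We have $g_0=1$. In a round copied from $r$, the root fund alone gives $u_k$ a return of $\langle r,u_{k-1}\rangle/(2(H+1))$. So for $j<k$,
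$$g_k(a)\le\frac{2(H+1)\,b\,n_{k-1}}{n_k}\,g_{k-1}(a)\le\frac2A\,g_{k-1}(a)\le\frac12\,g_{k-1}(a).$$
For a level-$k$ fund, each copied round contributes at most $H+1$ to $n_kg_k$. Its closing rounds contribute $Ab(H+1)n_{k-1}$ in total. The sum is at most $2n_k$. ∎

**Lemma 9.** *The market $\mathcal M_D$ has $1+D(2b-1)$ assets and at least $b^D-1$ surprises.*

*Proof.* Let $t$ be the first or second round of a copy of $\mathcal M_0$, and let $q$ be a leader after round $t$. For each $k$, round $t$ lies in a *current* copy of $\mathcal M_k$, at some leaf. Call the level-$k$ funds of that leaf and its ancestors *open*.

Let $O_k$ be the rounds of the current $\mathcal M_k$ that precede the current $\mathcal M_{k-1}$. They belong to at most $H$ finished subtrees. We prove two claims by downward induction on $k=D,\dots,1$.

- (i) The leader holds no open fund of level $k$.
- (ii) The rounds in $O_k$ put load at most $g_{k-1}(a)/16$ on each asset $a$ of level below $k$.

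Assume both claims above level $k$. By Lemma 8, the rounds before the current $\mathcal M_k$ put load at most
$$\sum_{j>k}\tfrac1{16}\cdot2\cdot2^{k-(j-1)}\le\tfrac14\tag{2}$$
on each asset of level $k$.

Within the current $\mathcal M_k$, an open level-$k$ fund has so far paid at most half the return of $u_{k-1}$ in every round. These rounds put load at most $\frac12\langle\Lambda_t,u_{k-1}\rangle\le\frac12$ on it. Its total load is at most $3/4$, so (1) gives (i).

Now let $v$ be the root of one of the finished subtrees. In its closing rounds, only $v$ and open funds of higher levels pay. The leader's return on each is therefore $q_v$. The load of $v$ is at most one, so $q_v\ge A|v|n_{k-1}$.

A round copied from $r$ inside this subtree gives the leader a return of at least $q_v\langle r,u_{k-1}\rangle/2$. Hence the $|v|$ copies put load at most
$$2|v|n_{k-1}\,g_{k-1}(a)/q_v\le2g_{k-1}(a)/A$$
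on an asset $a$ of lower level. Level-$k$ closing rounds put no load on it. Summing over at most $H$ subtrees gives (ii).

Bound (2) now applies with $k=0$. Suppose that $j\in\{1,2\}$ rounds of the current $\mathcal M_0$ have been played. By (i), the leader's return on each is its holding $q_0$ of the level-$0$ asset. So $q_0>0$, this asset has load one, and $3/4\le j/q_0\le1$. Thus the return is at most $4/3$ after the first round and at least $2$ after the second.

There are $b^D$ copies of $\mathcal M_0$, and all but the first begin after round $8$. ∎

**Proof of Theorem 1.** The upper bound follows from Lemmas 5 and 6.

For the lower bounds, choose $H$ so that $1+A(H+1)\le b^{\varepsilon/2}$. Given $x\ge x_0(\varepsilon)$, take the largest $D$ with $n_D\le x$. By Lemma 9, this market has at most $C\log x$ assets and at least $cx^{1-\varepsilon/2}$ surprises. As a sequence of diagonal matrices, it has the same surprises in the quantum setting.

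Write $B=B(\mathcal R)$ and set
$$d_0=\lfloor C\log T\rfloor,\quad m=\lfloor d/d_0\rfloor,\quad \nu=\max\{1,\lceil10^5B/m\rceil\},\quad x=\frac T{m\nu}\ge\frac T{10^5B+m}.$$
If $x<x_0$, then $B\ge cT$ because $m=o(T)$, and both lower bounds follow. Otherwise Lemma 7 gives
$$\operatorname{Reg}(\mathcal R)\ge\frac{c\,m\,T^{1-\varepsilon/2}}{B+m},\qquad\text{where }m\ge\frac{cd}{\log T}.$$
For (a), use $B\le\operatorname{Reg}(\mathcal R)$ to get $\operatorname{Reg}(\mathcal R)\ge c\min\{\sqrt{mT^{1-\varepsilon/2}},\,T^{1-\varepsilon/2}\}$. This suffices since $d\le T$. For (b), Lemma 6 gives both $\operatorname{Reg}(\mathcal R_\lambda)\ge cT^{1-\varepsilon/2}/(\lambda\log^2T)$ and $\operatorname{Reg}(\mathcal R_\lambda)\ge\lambda d/11$. ∎

## 6 Conclusion

Once the dimension grows faster than $\log T$, maximizing the full likelihood with a fixed convex penalty has the same worst-case regret as a first-order method, up to $T^{o(1)}$. With the unit-weight log-barrier, the regret is almost linear. For quantum states, polynomial regret already occurs in dimension two.

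We have not determined the quantum exponents for fixed $d\ge3$. There the unit-weight exponent lies in $[1/2,1]$, and the best-regularizer exponent lies in $[1/3,1/2]$. Our lower bounds also do not cover nonconvex or time-varying penalties.

## Appendix A. Follow-The-Regularized-Leader analysis

### A.1 Proof of Lemma 5

The identity telescopes, since $\Psi_0(X_1)=0$. For $X\in\mathcal A$, put $w_i=\langle R_i,X\rangle/\langle R_i,X_{t+1}\rangle$. Optimality of $X_{t+1}$ and convexity of $\mathcal R$ give
$$\sum_{i\le t}(w_i-1)\le\mathcal R(X)-\mathcal R(X_{t+1}).$$
Hence $\Psi_t(X_{t+1})-\Psi_t(X)\ge\sum_{i\le t}\psi(w_i)$. Taking $X=X_t$ bounds the stability. The same inequality without a regularizer bounds $\Phi_t(Z)-\Phi_t(X_{t+1})$ from below, and this difference is at most $\operatorname{bias}_t$. ∎

### A.2 Proof of Lemma 7

Place $m$ copies of the sequence on disjoint sets of coordinates. In phase $i=1,\dots,n$, serve the copies in a fresh uniformly random order. Serving copy $j$ means playing its matrix $R_i^{(j)}$ for $\nu$ consecutive rounds.

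Fix a surprise $i$ and consider phase $i+1$. The leader's objective separates over the copies, and repetition scales each part of the leader by $\nu$. So serving copy $j$ multiplies the leader's return on $R_i^{(j)}$ by at least $3/2$. At least $8\nu$ rounds have already been played, so the return of the normalized leader $Q_t/t$ grows by a factor at least $4/3$.

Between services, call copy $j$ *inaccurate* if the log-returns of FTRL and of the normalized leader on $R_i^{(j)}$ differ by more than $1/20$. We have $\psi(w)\ge10^{-3}$ when $|\log w|\ge1/20$. By Lemma 5, the expected number of inaccurate copies is at most $10^3B(\mathcal R)/\nu\le m/100$.

By strict concavity, FTRL's returns on past rounds depend only on $\mathcal R$ and the multiset of those rounds. So the set of inaccurate copies depends only on $\mathcal R$ and the set of copies served so far.

Given the set of the first $a-1$ copies, the $a$-th copy is uniform among the others. Given the set of the first $a$ copies, it is uniform among those. It is therefore inaccurate just before or just after its service with probability at most
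$$\frac m{100(m-a+1)}+\frac m{100a}.$$
This is at most $0.08$ for at least $m/2$ values of $a$.

Suppose it is accurate at both times. Let $y_1,\dots,y_\nu$ be the increments of FTRL's log-return on its matrix during the service. They sum to at least $\log\frac43-0.1>0.18$. The matrix has already appeared $\nu$ times, so Lemma 5 and Jensen's inequality bound the stability of these rounds below by
$$\sum_{s\le\nu}\nu\,\psi(e^{-y_s})\ge\nu^2\psi(e^{-0.18/\nu})\ge0.18^2/3>0.01 .$$
Summing over services and surprises gives expected regret at least $mN/300$. Some fixed choice of the orders attains this. ∎

### A.3 Proof of Lemma 6

Let $U$ maximize $\Phi_t$, and put $\gamma=\lambda d/(T+\lambda d)$. Evaluating $\Psi_t$ at $(1-\gamma)U+\gamma I/d$ gives $\operatorname{bias}_t\le\lambda d+\lambda d\log(1/\gamma)$. This proves the upper bound on $B$.

For the lower bound, play $e_1e_1^*$ in every round. If $X_{11}\le3/4$, then $-\Phi_T(X)\ge T\log\frac43$. Otherwise, the inequalities of Hadamard and Jensen give
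$$\mathcal R_\lambda(X)\ge\lambda\sum_a\psi(dX_{aa})\ge\lambda(d-1)\psi(1/2)\ge\lambda d/11 .$$

For the stability, define $P_t=(t+\lambda d)X_{t+1}$ and $s_{i,t}=\langle R_i,P_t\rangle$ for all $i,t$. By homogeneity, $P_t$ maximizes $\Phi_t(P)+\lambda\log\det P-\operatorname{Tr}P$. Thus
$$\sum_{i\le t}R_i/s_{i,t}+\lambda P_t^{-1}=I.\tag{3}$$
In particular $P_t\succeq\lambda I$. Subtract (3) at times $k<l$ and take the inner product with $P_l-P_k$. This gives
$$\sum_{i\le k}\frac{(s_{i,l}-s_{i,k})^2}{s_{i,k}s_{i,l}}+\lambda\sum_\mu\frac{(\mu-1)^2}\mu=\sum_{k<i\le l}\Big(1-\frac{s_{i,k}}{s_{i,l}}\Big),\tag{4}$$
where $\mu$ runs over the eigenvalues of $P_k^{-1}P_l$.

Put $w=s_{t,t}/s_{t,t-1}$ and $G_t=1-1/w$. Identity (4) for $(t-1,t)$ shows that $w\ge1$. The largest $\mu$ is at least $w$, so it also gives $\lambda(w-1)^2/w\le(w-1)/w$. Hence $w-1\le1/\lambda$. Since $X_t$ maximizes $\Psi_{t-1}$,
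$$\operatorname{stab}_t\le\log\frac{\langle R_t,X_{t+1}\rangle}{\langle R_t,X_t\rangle}\le\log w\le\min\{1/\lambda,\ 2G_t\}.\tag{5}$$
∎

### A.4 Proof of Proposition 2

We use a covering argument. Write $p_t$ for the diagonal of $P_t$. By (3), its entries lie in $[\lambda,\lambda+T]$. So there is a set of at most $(1+\log(1+T)/d)^d$ vectors $\bar p$ such that every $p_t$ satisfies $e^{-d}\bar p\le p_t\le\bar p$ for one of them.

Fix $\bar p$. Put $v_i=(r_{i,a}\bar p_a)_a/\langle r_i,\bar p\rangle$ and $W_t=I+\sum_{i<t}v_iv_i^\top$. For a time $t$ assigned to $\bar p$, let $z=(p_t-p_{t-1})/\bar p$, with entrywise division.

Since $G_t<1$, identity (4) gives $p_{t-1}\le3p_t$, and then $z^\top W_tz\le3G_t$. Also $G_t\le e^d\langle v_t,z\rangle$. By Cauchy–Schwarz,
$$G_t\le3e^{2d}\,v_t^\top W_t^{-1}v_t .$$
As $\|v_t\|\le1$, the usual determinant argument (Hazan et al., 2007) gives
$$\sum_tv_t^\top W_t^{-1}v_t\le2\log\det W_{T+1}\le2d\log(1+T).$$
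Sum over $\bar p$, and apply (5) and Lemmas 5 and 6. ∎

## Appendix B. Lower bounds for a qubit

**Lemma 10.** *For every $N\ge1$ there is a qubit sequence of length at most $10^5N^2$ with at least $N$ surprises.*

*Proof.* Let $\Pi(\alpha)$ be the projector onto $(\cos\alpha,\sin\alpha)$. Every round will have the form $R_i=\Pi(\alpha_i)$. Set
$$\theta=\frac1{30N},\qquad\varphi_j=j\theta,\qquad n=90000N^2,\qquad m=2\theta n=6000N .$$
Begin with $n$ copies of $\Pi(0)$. In stage $j=0,\dots,N-1$, play the *probe* $\Pi(\varphi_j+\pi/2)$ twice. Then play $m$ copies of $\Pi(\varphi_{j+1}+\beta_j)$. Choose $|\beta_j|\le\pi/4$ so that $\sum_i\tan(\alpha_i-\varphi_{j+1})=0$, where the sum covers all rounds so far. The total length is $96000N^2+2N$.

We check inductively that $\beta_j$ exists. For $\varphi\in[\varphi_j,1/30]$, the rounds before stage $j$ satisfy
$$\sum_i\tan^2(\alpha_i-\varphi)\le n\tan^2\tfrac1{30}+2\sum_{k\ge1}(k\theta)^{-2}+2Nm\le n/4.\tag{6}$$
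Their sum of tangents vanishes at $\varphi_j$, and by (6) its derivative lies in $[-2n,0]$. So at $\varphi_{j+1}$ it lies in $[-m,0]$. The two new probes add $2\cot\theta\in[0,m]$. Hence the required $\beta_j$ exists.

Suppose that $t$ rounds precede stage $j$. In the basis with angles $\varphi_j$ and $\varphi_j+\pi/2$, the load of $t\,\Pi(\varphi_j)$ is
$$\operatorname{diag}\Big(1,\ \frac1t\sum_{i\le t}\tan^2(\alpha_i-\varphi_j)\Big).$$
By (1) and (6), $Q_t=t\,\Pi(\varphi_j)$ is a leader, and $\Lambda_t\preceq I-\frac34R$ for the probe $R$.

Put $w_i=\langle R_i,Q_{t+1}\rangle/\langle R_i,Q_t\rangle$ for $i\le t$. Then
$$\sum_iw_i=\langle\Lambda_t,Q_{t+1}\rangle\le t+1-\tfrac34\langle R,Q_{t+1}\rangle,\qquad\sum_iw_i^{-1}\le\langle\Lambda_{t+1},Q_t\rangle\le t.$$
Since $w_i+w_i^{-1}\ge2$, we get $\langle R,Q_{t+1}\rangle\le4/3$. After the second probe, $\Lambda_{t+2}\preceq I$ gives $\langle R,Q_{t+2}\rangle\ge2$. So round $t+1$ is a surprise. ∎

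**Proof of the lower bounds in Theorem 4.** Write $B=B(\mathcal R)$. Apply Lemma 7 with one copy, $\nu=\max\{1,\lceil10^5B\rceil\}$ and $N=\lfloor\sqrt{T/(10^5\nu)}\rfloor$. If $N=0$, then $B\ge cT$ and both bounds hold. Otherwise
$$\operatorname{Reg}(\mathcal R)\ge\max\Big\{B,\ c\sqrt{T/(B+1)}\Big\}.$$
This proves (a). Together with Lemma 6, it proves the lower bound in (b). ∎

## Appendix C. Upper bound for a qubit

Fix $d=2$ and $1\le\lambda\le T$, and keep the notation of Section A.3. Let $L=\log T$, with $T$ sufficiently large. By (5), $\operatorname{stab}_t\le\sqrt{2G_t/\lambda}$. In view of Lemmas 5 and 6, it suffices to prove
$$\sum_{t\le T}\sqrt{G_t}\le T^{1/2+o(1)}.\tag{7}$$

### C.1 Energy

Define the *energy* of an integer interval $V\subseteq[0,T]$ by
$$\mathcal E(V)=\max_{k\le l\text{ in }V}\ \sum_{k<i\le l}\Big(1-\frac{s_{i,k}}{s_{i,l}}\Big)_+ .$$
It is monotone in $V$, and $\mathcal E([t-1,t])=G_t$. For $k,l\in V$, in either order,
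$$\sum_{i\le l}\Big(\sqrt{s_{i,k}/s_{i,l}}-1\Big)^2\le2\mathcal E(V).\tag{8}$$
To see this, bound the terms with $i\le\min\{k,l\}$ using $(\sqrt w-1)^2\le(w-1)^2/w$ and (4). Bound any remaining terms using $(\sqrt w-1)^2\le2(1-w)_+-(1-w)$.

### C.2 The geometry of the qubit

The next lemma is a bound on total sensitivity, in the spirit of Langberg and Schulman (2010). It is the only step that uses the shape of the qubit state space.

**Lemma 11.** *There is an absolute constant $C_0$ with the following property. Fix $t$ and $S\subseteq\{1,\dots,t\}$. Suppose that each $i\in S$ has an interval $V_i\ni t$ and a time $k_i\in V_i$ with $s_{i,k_i}\le s_{i,t}/4$. Then $\sum_{i\in S}1/\mathcal E(V_i)\le C_0$.*

*Proof.* Put $E_i=\mathcal E(V_i)$ and
$$\omega_i=P_t^{1/2}R_iP_t^{1/2}/s_{i,t},\qquad M_j=P_t^{-1/2}P_{k_j}P_t^{-1/2},\qquad z_{ij}=\sqrt{\langle\omega_i,M_j\rangle}-1 .$$
Each $\omega_i$ is a density matrix, and $z_{ii}\le-1/2$. By (8), $\sum_iz_{ij}^2\le2E_j$.

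Let $\Sigma=\sum_{i\in S}1/E_i$, let $\epsilon=1/100$, and let $q$ be a large absolute constant. Draw $q+1$ indices independently, choosing $i$ with probability $1/(\Sigma E_i)$. For two different draws $a,b$, we have $\mathbb E[z_{ab}^2E_a/E_b]\le2/\Sigma$. So if $\Sigma>2q(q+1)/\epsilon^2$, some outcome satisfies
$$|z_{ab}|\le\epsilon\sqrt{E_b/E_a}\qquad\text{for all different draws }a,b.$$
We show that this is impossible.

Label the draws $0,\dots,q$, with $E_0$ largest. For distinct $a,b\ge1$ we have $|z_{0b}|\le\epsilon$ and $|z_{ab}-z_{0b}|\le2\epsilon\sqrt{E_b/E_a}$. Hence
$$|z_{ab}-z_{0b}|\,|z_{ba}-z_{0a}|\le4\epsilon^2.\tag{9}$$

Using the Pauli matrices $\boldsymbol\sigma$, write $\omega_a=(I+v_a\cdot\boldsymbol\sigma)/2$ with $|v_a|\le1$. For $b\ge1$, write $M_b=m_bI+2\rho_b^{-2}(I-p_b\cdot\boldsymbol\sigma)$ with $m_b\ge0$, $\rho_b>0$ and $|p_b|=1$. This is possible because $z_{0b}\ne z_{bb}$, so $M_b$ is not a multiple of $I$. Define points of $\mathbb R^5$ by
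$$x_a=\big(v_a,\sqrt{1-|v_a|^2},0\big),\qquad y_b=\big(p_b,0,\rho_b\sqrt{m_b}\big).$$
Then $1+z_{ab}=|x_a-y_b|/\rho_b$. Translate all points so that $x_0=0$. Now $|y_b|/\rho_b\in[0.99,1.01]$ and $|x_b-y_b|\le0.51|y_b|$.

If $q$ is large enough, some $27$ of the directions $y_b/|y_b|$ lie within $0.01$ of one another. Among them there are distinct $a,b$ whose ratio $\kappa=|y_b|/|y_a|$ lies in $[1,1.1]\cup[10,\infty)$. Rescale so that $|y_a|=1$. The triangle inequality gives
$$|x_a-y_b|\le0.51+0.01+(\kappa-1)=|y_b|-0.48 ,$$
so $|z_{ab}-z_{0b}|\ge0.47/\kappa$.

If $\kappa\le1.1$, then $|x_b-y_a|\le0.671$. If $\kappa\ge10$, then $|x_b-y_a|\ge0.49\kappa-1$. In both cases $|z_{ba}-z_{0a}|\ge0.28\kappa$. The product of the two lower bounds exceeds $0.13$, contradicting (9). ∎

### C.3 Passing to a longer time scale

An *$(N,E)$-family* consists of $N\ge1$ intervals that overlap only at endpoints. Each has energy in $[E,2E)$ and contains a *marked time*. We require $E\ge1/(2T)$ to be an integer power of two. The rounds of an interval $[k,l]$ are $k+1,\dots,l$.

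**Lemma 12.** *Given an $(N,E)$-family with $N^2E>L^{10}T$, there are $K\ge2$, $\sigma>0$ and an $(N',E')$-family such that $N'\le N/K$ and*
$$N^2E\le C\min\{K,L\}\,(\log K)^{11}(\log L)^7\,(\sigma+1/L)\,N'^2E'.\tag{10}$$
*Each new interval $V'$ contains an old interval $V$ with the same marked time $t$. It also contains at least $\sigma E'$ rounds $i$, preceding the rounds of $V$, for each of which some $k\in V'$ has $s_{i,k}\le s_{i,t}/4$.*

*Proof.* **Step 1: select rounds.** In interval $m$, let $k_m<l_m$ attain the energy, and let $t_m$ be the marked time. For $k_m<i\le l_m$, put
$$g_i=R_i/s_{i,l_m},\qquad\delta_m=P_{l_m}-P_{k_m}.$$
The numbers $\langle g_i,\delta_m\rangle_+$ are below one and sum to at least $E$. So for some integer $u\ge1$, at least $h=\lceil2^uE/(4u^2)\rceil$ of them are at least $\theta=2^{-u}$. Since $h\le T$, we have $u=O(L)$.

One value of $u$ works for $N_1\ge N/(2u^2)$ intervals. Keep these intervals, and select $h$ such rounds in each.

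Let $K_0$ be the least power of two above $C_1Lu^22^u$, for a large constant $C_1$. If $N_1<K_0$, then $N_1h\le T$ gives $N^2E\le CLu^8T=O(L^9T)$, contrary to the hypothesis. So we can form at least $N_1/(2K_0)$ disjoint blocks of $K_0$ consecutive kept intervals.

**Step 2: many returns grow.** Call a selected round $i$ *released* if $\langle g_i,P_{t_m}\rangle\ge16$ for a later interval $m$ of its block. We claim that every block has at least $K_0h/4$ released rounds.

Suppose not. Then at least $K_0/2$ intervals of the block have at least $h/2$ unreleased rounds each. For every interval $m$ of the block,
$$\sum_i\min\{1,\langle g_i,\delta_m\rangle^2\}\le CE,\tag{11}$$
where the sum is over unreleased rounds of earlier intervals in the block. Indeed, such a round satisfies
$$|\langle g_i,\delta_m\rangle|\le16\,|s_{i,l_m}-s_{i,k_m}|/s_{i,t_m}.$$
Then (11) follows from $\min\{1,|w-1|\}\le3|\sqrt w-1|$ and two applications of (8) with $l=t_m$.

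Sample each of the intervals with at least $h/2$ unreleased rounds independently, with probability $\pi=c\theta/u^2$. From each sampled interval, choose one unreleased round uniformly. Given that $m$ is sampled, the part of (11) coming from chosen rounds has expectation at most $2\pi CE/h$. This is at most $\theta^2/2$ if $c$ is small.

With probability at least $1/2$, that part is below $\theta^2$, and then the truncation in (11) is inactive. Retain the sampled intervals for which this happens. Some outcome yields $q\ge\pi K_0/4\ge cC_1L/4$ pairs $(g_a,\delta_a)$, in time order, with
$$\sum_{b<a}\langle g_b,\delta_a\rangle^2\le\theta^2\le\langle g_a,\delta_a\rangle^2 .$$

The determinant argument for eluder sequences (Russo and Van Roy, 2013) now applies. Regard Hermitian matrices as vectors in $\mathbb R^4$, so that $\|g_a\|\le1$ and $\|\delta_a\|\le6T$. Put
$$W_a=(\theta/6T)^2I+\sum_{b<a}g_bg_b^\top .$$
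Then $\delta_a^\top W_a\delta_a\le2\theta^2$, so $g_a^\top W_a^{-1}g_a\ge1/2$ and $\det W_{a+1}\ge\frac32\det W_a$. As $q\le T$, it follows that $(3/2)^q\le(1+36T^3/\theta^2)^4$. Thus $q=O(L)$, with a constant independent of $C_1$. For large $C_1$ this is a contradiction.

**Step 3: find a common time.** Put a complete binary tree on each block. Assign each released round to the lowest common ancestor of its own interval and an interval that releases it.

Write $\ell=\log_2K_0$. Across all blocks, some height receives at least $N_1h/(8\ell)$ rounds. Its nodes each span $K$ intervals, with $2\le K\le K_0$. There are at most $N_1/K$ such nodes, and each receives at most $Kh$ rounds. Hence $N_2\ge N_1/(16K\ell)$ of them receive at least $Kh/(16\ell)$ rounds each.

Fix one of these nodes. Among the matrices $P_{t_m}$ in its right half, choose a basis of maximum volume for their span (a barycentric spanner; Awerbuch and Kleinberg, 2008). It has at most four elements. By Cramer's rule, it represents the other matrices with coefficients in $[-1,1]$.

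Returns are nonnegative, so every assigned round has $\langle g_i,P\rangle\ge4$ for some basis element $P$. One element $P_t$ therefore works for at least $n=Kh/(64\ell)$ rounds. Let $V'$ be the smallest interval containing the node's intervals, and mark it at $t$. The $n$ rounds lie in the left half and satisfy $s_{i,l_m}\le s_{i,t}/4$, where $m$ is the interval of round $i$.

**Step 4: count.** The bounds on $N_1$, $N_2$, $h$ and $n$ give
$$N^2E\le Cu^6\ell^3K2^{-u}\,N_2^2n.$$
Here $\ell\le Cu\log L$ and $K2^{-u}\le CLu^2$. So the coefficient of $N_2^2n$ is at most $Cu^{11}(\log L)^3\min\{K2^{-u},L\}$. If $2^u\ge K^2$, then $u^{11}K2^{-u}=O(1)$. Otherwise $u\le2\log_2K$. In both cases,
$$N^2E\le C\min\{K,L\}\,(\log K)^{11}(\log L)^3\,N_2^2n .$$

By Lemma 11, every $V'$ has energy at least $n/C_0$. Number the dyadic energy classes $v=1,2,\dots$, starting from the one containing $n/C_0$. Some class $[E',2E')$ contains $N'\ge N_2/(2v^2)$ of the intervals. These form the new family, and $E'\ge E$ by monotonicity.

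Put $\sigma=n/E'$. Then $\sigma\le4C_02^{-v}$ and $N_2^2n\le4v^4\sigma N'^2E'$. Treating $v\le2\log_2L$ and $v>2\log_2L$ separately gives $v^4\sigma\le C(\log L)^4(\sigma+1/L)$. This proves (10). ∎

### C.4 Proof of the upper bound in Theorem 4

Rounds with $G_t<1/T$ contribute at most $\sqrt T$ to (7). Divide the others into $O(L)$ dyadic classes according to $G_t$. The intervals $[t-1,t]$ of one class, marked at $t$, form an $(N,E)$-family. It suffices to show that $N^2E\le T^{1+o(1)}$.

Apply Lemma 12 until its hypothesis fails. If it fails at once, we are done. Otherwise there are $J\ge1$ applications, with parameters $K_j,\sigma_j$. The family starts with at most $T$ intervals, so $\prod_jK_j\le T$ and $J\le2L$.

Take any interval of the last family. It contains a nested chain of intervals, one from each family, with a common marked time. The sets of rounds supplied by Lemma 12 along this chain are disjoint, because each precedes the next smaller interval. Applying Lemma 11 to their union gives $\sum_j\sigma_j\le2C_0$.

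Multiply the inequalities (10), and apply the AM–GM inequality to the numbers $\log K_j$ and to the numbers $\sigma_j+1/L$. We obtain
$$N^2E\le L^{10}T\cdot\min\{T,L^J\}\left(\frac{C\,(L/J)^{11}(\log L)^7}{J}\right)^{J}.$$
If $J>3L/\log L$, the quantity in parentheses is at most $L^{-1/2}$. The factor multiplying $L^{10}T$ is then at most $TL^{-J/2}\le1$. If $J\le3L/\log L$, that factor is at most
$$\big(C\,(L/J)^{12}(\log L)^7\big)^J\le\exp\Big(O\Big(\frac{L\log\log L}{\log L}\Big)\Big)=T^{o(1)} .$$
This proves (7), uniformly in $\lambda$, and completes the proof of Theorem 4. ∎
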